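\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\NA}{\mathrm{NA}}

\title{Identification of Causal Estimands with Missing Not at Random Data,\\ One Variable at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

\noindent
When a confounder and the outcome are both missing not at random, recovering their joint distribution requires assumptions on the missingness mechanism. Ria, Islam and Latif (2026) used completeness conditions to identify this distribution under three mechanisms for the average treatment effect and three for natural direct and indirect effects. Their proofs factor the probability of a complete case and derive equations for the missingness odds, pattern by pattern. We give a simpler proof under the same hypotheses. A missing entry of one variable is regarded as an ordinary value, so that only the other variable is incomplete. Each theorem then follows from two applications of an elementary lemma about a single incomplete variable, which we prove in full. The argument covers discrete and continuous data together and extends by induction to any number of incomplete variables.

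\section{Introduction}

Under the usual causal assumptions, the average treatment effect (ATE) and the natural direct and indirect effects (NDE and NIE) are functionals of the joint distribution of the study variables. With incomplete data, one therefore asks whether this distribution can be recovered. For one variable that is missing at random (MAR), positivity is enough \citep{rubin}. If the variable is missing not at random (MNAR), further information is needed.

\citet{dh} obtained this information from a second variable, now often called a shadow variable, that satisfies a conditional independence and a completeness condition. \citet{mohan} used matrix inversion for the same purpose with categorical data, and \citet{yang} used the outcome to identify causal effects with MNAR confounders. For several incomplete variables, \citet{li} identified a self-censoring model through an odds ratio factorization. \citet{zuo} treated three mechanisms for an incomplete mediator and outcome, each by its own equations for the missingness odds. \citet{nguyen} extended the odds approach to a wider family of models, and \citet{wang} solved for two odds functions in succession in a related model for sequential outcomes.

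\citet{ria} studied the mechanisms of \citet{zuo} with a confounder $X$ in place of the mediator. Their main result, stated as Theorems 1--6, is that the joint distribution of the study variables is identifiable under each mechanism, with or without a fully observed mediator. Their Theorems 1, 2 and 3 correspond to Theorems 2, 4 and 3 of \citet{zuo} and are proved by the same method.

Our objective is to prove all six theorems without any identification argument for two incomplete variables. Let $X^*$ and $Y^*$ be the confounder and the outcome as recorded, with $\NA$ in place of a missing value. Both are fully observed random variables. We pass from the distribution of $(X^*,Y^*)$ to that of $(X,Y)$ by removing one star at a time:
\begin{equation}\label{eq:routes}
\begin{aligned}
\text{Mechanism I:}\quad &(X^*,Y^*)\xrightarrow{\ \text{(a)}\ }(X^*,Y)\xrightarrow{\ \text{(b)}\ }(X,Y),\\
\text{Mechanism II:}\quad &(X^*,Y^*)\xrightarrow{\ \text{(b)}\ }(X,Y^*)\xrightarrow{\ \text{(a)}\ }(X,Y),\\
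\text{Mechanism III:}\quad &(X^*,Y^*)\xrightarrow{\ \text{(b)}\ }(X,Y^*)\xrightarrow{\ \text{(b)}\ }(X,Y).
\end{aligned}
\end{equation}
Here (a) is a MAR step and (b) is a shadow variable step.

The ingredients are known. Step (a) is classical, and step (b) is the argument of \citet{dh}, which also underlies Theorem 1 of \citet{zuo}. Restoring variables in sequence is the idea behind the permutation model of \citet{robins} and the sequential identification of \citet{sadinle}. \citet{zuo} already stated the completeness condition for Mechanism II in terms of $Y^*$. Our contribution is to show that all three mechanisms decompose as in \eqref{eq:routes}, which makes the separate derivations unnecessary.

Section 2 recalls the estimands, Section 3 contains the proof, and Section 4 compares it with earlier proofs and records an extension.

\section{Causal Estimands}

This section explains why the joint distribution is the object to identify. Nothing in it is used to prove the theorems of Section 3. Outcomes are assumed integrable here.

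\subsection{Average Treatment Effect}

Write $A$ for a binary treatment, $X$ for the confounder, $Y$ for the outcome and $Y(a)$ for the potential outcomes. If $Y=Y(A)$, $Y(a)\ind A\mid X$ and $0<P(A=1\mid X)<1$, then
\begin{equation}\label{eq:ate}
\mathrm{ATE}=E\{Y(1)-Y(0)\}=E\{E(Y\mid A=1,X)-E(Y\mid A=0,X)\}.
\end{equation}

\subsection{Natural Direct and Indirect Effects}

For a mediator $M$, put $\mu_{aa'}=E\{Y(a,M(a'))\}$, so that $\mathrm{NDE}=\mu_{10}-\mu_{00}$ and $\mathrm{NIE}=\mu_{11}-\mu_{10}$. Assume consistency, composition, positivity of the treatment and mediator distributions, and sequential ignorability, that is, $\{Y(a,m),M(a')\}\ind A\mid X$ and $Y(a,m)\ind M(a')\mid(A,X)$. Then \citep{pearl,imai}
\begin{equation}\label{eq:med}
\mu_{aa'}=E\Big\{\int E(Y\mid A=a,M=m,X)\,dP(m\mid A=a',X)\Big\}.
\end{equation}

\section{Identification with Missing Confounder and Outcome}

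For a variable $V$ with response indicator $R^V$, set $V^*=V$ if $R^V=1$ and $V^*=\NA$ otherwise. This is a relabelling of $(VR^V,R^V)$, and $R^V$ is a function of $V^*$. Variables may be discrete, continuous or vector valued. We write $p$ for densities with respect to a product of $\sigma$-finite measures, each denoted by $\nu$, with a unit mass at $\NA$ for a starred variable. A distribution is \emph{identifiable} if it is the same under any two full-data laws that satisfy the stated hypotheses and have the same observed-data law. Conditions on conditional probabilities are understood almost surely.

\begin{definition}\label{def:complete}
A nonnegative integrable function $q(v,z)$ is \emph{complete in $z$} if, for every measurable $g(v)$ with $gq$ integrable,
\[
\int g(v)\,q(v,z)\,d\nu(v)=0\ \text{ for almost every } z
\quad\Longrightarrow\quad g(V)=0\ \text{ almost surely.}
\]
\end{definition}

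This is the condition of \citet{ria}, required only of those $g$ for which $gq$ is integrable. A function of $z$ can be taken outside the integral, so for $0\le c(z)\le1$,
\begin{equation}\label{eq:factor}
c(z)\,q(v,z)\ \text{ complete in } z\quad\Longrightarrow\quad q(v,z)\ \text{ complete in } z.
\end{equation}

\begin{lemma}\label{lem}
Suppose that $P(R^V=1\mid V,Z)>0$. The law of $(V,Z)$ is identifiable from the law of $(V^*,Z)$ in each of the following models:
\begin{enumerate}
\item[(a)] $R^V\ind V\mid Z$;
\item[(b)] $R^V\ind Z\mid V$, and $p(v,z,R^V=1)$ is complete in $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take two laws in the same model that agree on $(V^*,Z)$. They share the function $q(v,z)=p(v,z,R^V=1)$ and the marginal law of $Z$. If $\pi_1$ and $\pi_2$ are their response probabilities given $(V,Z)$, their densities for $(V,Z)$ are $q/\pi_1$ and $q/\pi_2$. The difference is the integrable function $gq$, where $g=1/\pi_1-1/\pi_2$. Equality of the marginals of $Z$ says that
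\[
\int g\,q\,d\nu(v)=0\quad\text{for almost every } z.
\]
In (a), $g$ depends only on $z$, so the integrand has constant sign in $v$ and must vanish. In (b), $g$ depends only on $v$, so it vanishes by completeness. In both cases $gq=0$ almost everywhere, and the two densities coincide.
\end{proof}

\subsection{Average Treatment Effect}\label{sec:ate}

Let $W$ be any fully observed vector, so that the observed data are $(W,X^*,Y^*)$. With $W=A$, the three theorems below are Theorems 1--3 of \citet{ria}, and they identify the ATE through \eqref{eq:ate}. All three assume
\begin{equation}\label{eq:pos}
P(R^X=1,R^Y=1\mid W,X,Y)>0.
\end{equation}
Under Mechanisms I and II this probability does not depend on $Y$, so \eqref{eq:pos} is the same as positivity given $(W,X)$. Condition \eqref{eq:pos} also gives $(W,X,Y)$ the same null sets in the population as among complete cases, so ``almost surely'' in Definition~\ref{def:complete} may refer to either.

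The law of $W$ is known, and every hypothesis is conditional on $W$. It is therefore enough to identify the law of $(X,Y)$ in almost every stratum $W=w$. All densities below, and all statements within proofs, are conditional on $W=w$, which we omit from the notation. Denote the complete-case density by
\[
f(x,y)=p(x,y,R^X=1,R^Y=1).
\]
By \eqref{eq:pos}, each of $R^X$ and $R^Y$ equals $1$ with positive probability given $X$, and likewise given $Y$. This supplies the positivity in every application of Lemma~\ref{lem} except the first, where we check it separately.

\subsubsection{Missingness Mechanism I}

Here outcome response may depend on whether the confounder was recorded.

\begin{assumption}\label{a1}
$(R^X,R^Y)\ind Y\mid(W,X)$ and $R^Y\ind(X,Y)\mid(W,R^X)$.
\end{assumption}

\begin{theorem}\label{t1}
Suppose that Assumption~\ref{a1} and \eqref{eq:pos} hold, that $P(R^X=0,R^Y=1\mid W,X,Y)>0$, and that $f$ is complete in $y$ in each stratum. Then the law of $(W,X,Y)$ is identifiable.
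\end{theorem}

\begin{proof}
Since $X^*$ is a function of $(X,R^X)$ and determines $R^X$, we have $P(R^Y=1\mid X^*,Y)=P(R^Y=1\mid R^X)$. This does not depend on $Y$, and the two positivity conditions make it positive for both values of $R^X$. Lemma~\ref{lem}(a) with $(V,Z)=(Y,X^*)$ identifies the law of $(X^*,Y)$.

Next, $R^X\ind Y\mid X$. The density $p(x,y,R^X=1)$ is complete in $y$ by \eqref{eq:factor}, because multiplying it by the constant $P(R^Y=1\mid R^X=1)$ gives $f$. Lemma~\ref{lem}(b) with $(V,Z)=(X,Y)$ identifies the law of $(X,Y)$.
\end{proof}

\subsubsection{Missingness Mechanism II}

Here outcome response may depend on the value of the confounder.

\begin{assumption}\label{a2}
Conditionally on $(W,X)$, the three variables $Y$, $R^X$ and $R^Y$ are mutually independent.
\end{assumption}

\begin{theorem}\label{t2}
Suppose that Assumption~\ref{a2} and \eqref{eq:pos} hold, and that $p(x,y^*,R^X=1)$ is complete in $y^*$ in each stratum. Then the law of $(W,X,Y)$ is identifiable.
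\end{theorem}

\begin{proof}
Since $Y^*$ is a function of $(Y,R^Y)$, we have $R^X\ind Y^*\mid X$. Lemma~\ref{lem}(b) with $(V,Z)=(X,Y^*)$ identifies the law of $(X,Y^*)$. Since $R^Y\ind Y\mid X$, Lemma~\ref{lem}(a) with $(V,Z)=(Y,X)$ then identifies the law of $(X,Y)$.
\end{proof}

\subsubsection{Missingness Mechanism III}

Here outcome response may depend on the outcome itself.

\begin{assumption}\label{a3}
$R^X\ind(Y,R^Y)\mid(W,X)$ and $R^Y\ind(X,R^X)\mid(W,Y)$.
\end{assumption}

\begin{theorem}\label{t3}
Suppose that Assumption~\ref{a3} and \eqref{eq:pos} hold, and that $f$ is complete in $y$ and in $x$ in each stratum. Then the law of $(W,X,Y)$ is identifiable.
\end{theorem}

\begin{proof}
Again $R^X\ind Y^*\mid X$. The density $p(x,y^*,R^X=1)$ is complete in $y^*$ by \eqref{eq:factor}, because multiplying it by the indicator of $y^*\ne\NA$ gives $f$. Lemma~\ref{lem}(b) with $(V,Z)=(X,Y^*)$ identifies the law of $(X,Y^*)$.

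Next, $R^Y\ind X\mid Y$. The density $p(x,y,R^Y=1)$ is complete in $x$ by \eqref{eq:factor}, because multiplying it by $P(R^X=1\mid X=x)$ gives $f$. Lemma~\ref{lem}(b) with $(V,Z)=(Y,X)$ identifies the law of $(X,Y)$.
\end{proof}

\subsection{Natural Direct and Indirect Effects}

Let the mediator be fully observed and take $W=(M,A)$. Assumptions~\ref{a1}, \ref{a2} and \ref{a3} are then Assumptions 4, 5 and 6 of \citet{ria}, which define Mechanisms IV, V and VI. Theorems~\ref{t1}, \ref{t2} and \ref{t3} are their Theorems 4, 5 and 6, with the same positivity conditions and with completeness for each $(m,a)$. The law of $(Y,M,A,X)$ is therefore identifiable in each case, and \eqref{eq:med} gives the NDE and NIE. Any fully observed confounders can be added to $W$ in the same way.

\section{Discussion}

The proofs of \citet{zuo} and \citet{ria} recover the joint law by dividing $f$ by the probability of a complete case, so they must factor that probability under each mechanism and identify every factor. To do so they introduce two odds functions and derive five equations relating different missingness patterns: one for Mechanism I, corrected by a ratio of outcome response probabilities, and two each for Mechanisms II and III. The theorem of \citet{li} does not replace these arguments, since it excludes Mechanism II and would require completeness in both directions for Mechanism I.

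The present proof needs none of these derivations. Its only integral equation says that two densities have the same marginal, and it is derived once, for one incomplete variable. What remains is to read the hypotheses of Lemma~\ref{lem} from the assumptions. Completeness itself plays the same role as before: the function $g$ in Lemma~\ref{lem}(b) equals the difference of two candidate missingness odds, so the saving does not come from a stronger form of that condition.

The decomposition also explains why the three theorems have different hypotheses. Each step of type (b) in \eqref{eq:routes} uses one completeness condition, which is why Mechanism III has two. In Mechanism II, completeness in $Y^*$ suffices because $X$ is restored while the outcome still has its star. The additional positivity condition in Mechanism I is that of its MAR step. The fourth combination, (a) followed by (a), identifies the two-variable permutation model of \citet{robins}.

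Finally, the number of variables is immaterial. For incomplete variables $V_1,\dots,V_k$, put
\[
Z_j=(V_1,\dots,V_{j-1},V_{j+1}^*,\dots,V_k^*).
\]
Suppose that, within strata of $W$, each pair $(V_j,Z_j)$ satisfies the positivity condition of Lemma~\ref{lem} and a specified one of (a) and (b). The $j$th application of the lemma removes the star from $V_j$, so the law of $(W,V_1,\dots,V_k)$ is identifiable by induction. This allows, for example, an incomplete mediator, or several confounders with separate response indicators. These results concern identification only; likelihood-based estimation under the six mechanisms is developed by \citet{ria}.

\end{document}
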